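# Phase retrieval with bipolar masks: the sharp resolution limit of the Haar wavelet prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a complex signal or image with $n$ pixels from $m$ twice oversampled diffraction patterns coded by bipolar ($\pm1$) masks. Pang, Li, Wen and Shen observed numerically that a wavelet frame prior can make one such mask sufficient. We determine the finest scale at which this can hold for every element of a Haar scaling space, that is, for every signal that is constant on each of $K$ cells of $L$ pixels. As $K$ and $L$ grow, the threshold for uniqueness is $mL\sim\log_2K$ for the best masks, which we construct explicitly, and $mL\sim2\log_2K$ for random masks. Stability costs only a further constant factor. On any given subspace whose leverage scores are at most a small multiple of $1/\log n$, one random mask has, with high probability, a condition number close to the smallest possible for any measurement matrix. Finally, for bounded images with Haar framelet $\ell_1$-norm at most $\sqrt n$, and for $m\le\frac18\log_2n$, the optimal worst-case root mean square error from noiseless data has order $(\log n/(mn))^{1/4}$.

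*Keywords:* phase retrieval, bipolar mask, wavelet frame, resolution limit, Littlewood polynomial, condition number.

## 1. Introduction

Let $d\in\{1,2\}$, $\Omega=\{0,\dots,N-1\}^d$ and $n=N^d$. Given bipolar masks $I_1,\dots,I_m\in\{\pm1\}^\Omega$, we wish to recover $x\in\mathbb C^\Omega$ from $|Ax|$, where

$$
(Ax)(r,\omega)=\sum_{j\in\Omega}I_r(j)\,x_j\,e^{-\mathrm i j\cdot\omega},\qquad 1\le r\le m,\quad \omega\in\tfrac{\pi}{N}\{0,\dots,2N-1\}^d. \tag{1}
$$

This is the bipolar model with oversampling factor two used by Pang, Li, Wen and Shen [1]. Some prior is needed, since all one-pixel signals of unit modulus give the same data. With a wavelet frame prior, the method of [1] recovered all fifty of its test molecules from the noiseless data of a single random mask. We ask how fine a wavelet scale can be resolved in this way, by any masks and any algorithm.

### *1.1. Existing Guarantees for Phase Retrieval*

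For a fixed signal, the number of random masks known to suffice for PhaseLift was reduced from $O(\log^4n)$ [2] to $O(\log^2n)$ [3], and recently to $O(\log n)$ [4]. Cai et al. [5] proved stability with $O(\log n)$ masks, up to a factor $\log^2n$. The moment conditions in this line of work exclude bipolar masks.

For one mask, Fannjiang [6] proved uniqueness for a fixed object under continuously distributed illumination and additional object constraints. For independent sign measurements without Fourier structure, Krahmer and Liu [7] obtained stability by excluding peaky signals.

### *1.2. Wavelet and Other Image Priors*

Total variation [8], wavelet frames [1] and learned denoisers [9] all reduce the number of measurements needed in practice. Hu, Unser and Dong [10] explain the effect for one mask by comparing the variation of an image with that of its twin image. That comparison concerns one particular competitor, while the analysis in [1] concerns the convergence of iterates. We know of no earlier result that identifies the wavelet scale at which bipolar masks exclude all competitors.

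### *1.3. Our Approach*

We prove three results. Each concerns all signals of a class simultaneously.

1. **Uniqueness (Theorem 1).** Consider the Haar space with $K$ cells of $L$ pixels, with $L\to\infty$. The best masks resolve up to $K=2^{(1-o(1))mL}$ cells. Random masks resolve only up to $K=2^{(1/2-o(1))mL}$ cells.
2. **Stability (Theorem 2).** Suppose that $L$ exceeds a large constant times $1+(\log n)/m$. Then random masks come close to the universal optimal condition number of Xia, Xu and Xu [11]. The same holds on any given subspace with leverage scores at most $1/L$.
3. **The framelet model (Theorem 3).** For $m\le\frac18\log_2n$, we find the order of the optimal worst-case error over bounded images in a framelet $\ell_1$-ball, including the logarithmic factor.

The impossibility statements come from counting repeated patterns in the masks. The main work is to show that no other ambiguity moves the thresholds.

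For uniqueness, we use a triangular minor argument known from [12, 13] to reduce the problem to truncated products of $\pm1$ polynomials. We then construct a family of such polynomials, of rate tending to one, whose products determine their factors. This property is related to the Sidon spaces of [14]. For random masks we prove an estimate for four independent polynomials, and we use the bound of Lemke, Skiena and Smith [15] on the number of sequences with a given autocorrelation.

For stability, the closest earlier work is by Cherapanamjeri and Nelson [16]. They proved uniform Gaussian behaviour for $O(\log^5n)$ Hadamard transforms with Gaussian diagonals, by exposing large coordinates first. We use this order of exposure together with multiscale quantization as in [17], the perceptron potential argument [18], and an entropy bound on selection bias in the spirit of [19]. The combination loses only one logarithm, and Theorem 1 shows that this logarithm is necessary.

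### *1.4. Organization*

Section 2 contains preliminaries. The main theorems are stated in section 3. Section 4 describes the explicit masks and a decoder, and section 5 concludes. The proofs are in section 6.

### *1.5. Notations*

We write $\operatorname{dist}(x,x')=\min_{|c|=1}\|x-cx'\|_2$. For data vectors, $\|\cdot\|$ is the root mean square over $(r,\omega)$, so that $\|Ax\|=\|x\|_2$. Masks are *injective* on $V$ if $x,x'\in V$ and $|Ax|=|Ax'|$ imply $\operatorname{dist}(x,x')=0$. *Random masks* have independent uniform signs. Unless stated otherwise, $\mathbb Z^d$ is ordered lexicographically. The logarithm $\log$ is natural, and $C$ denotes an absolute constant that may change from line to line.

## 2. Preliminaries

### *2.1. Haar spaces and Haar framelets*

Let $N=J\ell$, $B=\{0,\dots,\ell-1\}^d$ and $\Lambda=\{0,\dots,J-1\}^d$. The *cells* are the sets $\ell a+B$ with $a\in\Lambda$. There are $K=J^d$ cells, each with $L=\ell^d$ pixels. The Haar scaling space is

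$$
V_\ell=\Big\{x=\sum_{a\in\Lambda}c_a\mathbf 1_{\ell a+B}:\ c\in\mathbb C^\Lambda\Big\}.
$$

For a subspace $V$ with orthogonal projector $\Pi$, the largest leverage score is $\mu(V)=\max_j\|\Pi e_j\|_2^2$. In particular, $\mu(V_\ell)=1/L$.

For $d=2$, let $W_Hx$ collect the high-pass coefficients of the undecimated Haar framelet. Each $2\times2$ window in $\Omega$, with rows $(x_1,x_2)$ and $(x_3,x_4)$, contributes

$$
\tfrac14(x_1-x_2+x_3-x_4),\qquad \tfrac14(x_1+x_2-x_3-x_4),\qquad \tfrac14(x_1-x_2-x_3+x_4).
$$

Let $TV(x)$ be the sum of $|x_j-x_{j'}|$ over adjacent pairs of pixels. Each pair lies in one or two windows, and comparing window by window gives

$$
\|W_Hx\|_1\le TV(x)\le8\|W_Hx\|_1. \tag{2}
$$

### *2.2. Masks as polynomials*

A *pattern* is a polynomial $P=\sum_{k\in B}P_kz^k$ with all $P_k=\pm1$. Its reflection is

$$
\tilde P(z)=(z_1\cdots z_d)^{\ell-1}P(z_1^{-1},\dots,z_d^{-1}).
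$$

We write $[\,\cdot\,]$ for truncation to exponents in $B$, that is, for the image in the ring $\mathcal R=\mathbb C[z]/(z_1^\ell,\dots,z_d^\ell)$. An element of $\mathcal R$ with integer coefficients and constant term $\pm1$ has an inverse with integer coefficients.

The pattern of mask $r$ on cell $a$ is $P_{r,a}=\sum_{k\in B}I_r(\ell a+k)z^k$. Put

$$
G_{a,b}=\big([P_{r,a}\tilde P_{r,b}]\big)_{r=1}^m\in\mathcal R^m .
$$

The squared modulus of (1) has at most $2N-1$ consecutive frequencies per axis, and it is sampled at $2N$ points per axis. For $x\in V_\ell$, the data therefore determine the Laurent polynomials

$$
\Phi_r(z)=\sum_{a,b\in\Lambda}c_a\bar c_b\,z^{\ell(a-b)}P_{r,a}(z)\tilde P_{r,b}(z). \tag{3}
$$

For $h\in\mathbb Z^d$, let $\Phi^{(h)}\in\mathcal R^m$ consist of the coefficients of $\Phi_1,\dots,\Phi_m$ on $\ell h+B$. The pair $(a,b)$ contributes to $\Phi^{(h)}$ only if $h-(a-b)\in\{0,1\}^d$, and hence only if $a-b\le h$. Its contribution to $\Phi^{(a-b)}$ is $c_a\bar c_bG_{a,b}$.

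### *2.3. Known results*

**Mahler measure.** For $f=\pm\prod_i(z-\zeta_i)$, let $M(f)=\prod_i\max(1,|\zeta_i|)$. Landau's inequality bounds $M(f)$ by the $\ell_2$-norm of the coefficients. Call $g$ *reciprocal* if $z^{\deg g}g(1/z)=\pm g(z)$. Smyth's theorem [20] states that a monic, irreducible, nonreciprocal $g\in\mathbb Z[z]$ with $g(0)\ne0$ has $M(g)\ge1.3247$.

**Martingale central limit theorem** [21, Corollary 3.1 and the remarks after it]. Consider a sequence of finite real martingales starting at zero, whose increments are bounded by constants tending to zero. If the sums of their conditional variances tend in probability to a constant $v$, then their terminal values tend in distribution to $\mathcal N(0,v)$. The vector version follows by taking linear combinations.

## 3. Resolution limits and recovery guarantees

### *3.1. The threshold for uniqueness*

**Theorem 1.** *Let $d\in\{1,2\}$, $m\ge1$ and $s=\lceil\log_2L\rceil+1$.*

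*(i) If $\log_2K>m(L-1)$, then no $m$ bipolar masks are injective on $V_\ell$.*

*(ii) If $\ell\ge2s$ and*

$$
\log_2K\le m\big(L-s(\ell^{d-1}+1)-1\big),
$$

*then the masks of subsection 4.1 are injective on $V_\ell$.*

*(iii) The probability $p_{\rm inj}$ that $m$ random masks are injective on $V_\ell$ satisfies*

$$
1-2K^2\big(4L^{5/4}2^{-L}\big)^m\le p_{\rm inj}\le\exp\big(-K(K-1)2^{-m(L-1)-1}\big).
$$

The proof is given in subsection 6.1. Since $s(\ell^{d-1}+1)=o(L)$, the following is immediate.

**Corollary 1.** *Fix $\eta\in(0,1)$ and let $K,L\to\infty$, with $m$ arbitrary.*

*(i) Injective masks do not exist if $mL\le\log_2K$. They eventually exist if $mL\ge(1+\eta)\log_2K$.*

*(ii) For random masks, $p_{\rm inj}\to0$ if $mL\le(2-\eta)\log_2K$, and $p_{\rm inj}\to1$ if $mL\ge(2+\eta)\log_2K$.*

Thus designing the masks can asymptotically halve the cell volume required by the random masks of [1], and it can gain no more.

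For example, on a $1024\times1024$ image no single bipolar mask resolves $4\times4$ cells. A random mask resolves $8\times8$ cells with probability at least $1-2^{-25}$.

**Remark.** The two ambiguous signals in Theorem 1(i) are indicators of two cells. Nonnegativity does not separate them. Neither does any translation invariant penalty, such as the $\ell_1$-norm of undecimated framelet coefficients with periodic boundary conditions.

### *3.2. Stability results*

The inequality $\||Ax|-|Ax'|\|\le\operatorname{dist}(x,x')$ always holds. The next theorem gives the reverse bound.

**Theorem 2.** *For every $\eta\in(0,1-\pi/4)$ there is $c_\eta>0$ with the following property. Let $V\subset\mathbb C^\Omega$ be a fixed subspace of dimension at least two, and suppose that $\mu=\mu(V)$ satisfies*

$$
\mu\Big(1+\frac{\log n}{m}\Big)\le c_\eta. \tag{4}
$$

*Then, with probability at least $1-\exp(-c_\eta m/\mu)$, $m$ random masks satisfy*

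$$
\big\||Ax|-|Ax'|\big\|^2\ge\Big(1-\frac\pi4-\eta\Big)\operatorname{dist}(x,x')^2\qquad\text{for all }x,x'\in V. \tag{5}
$$

The proof is given in subsection 6.2. The result is sharp in two respects:

- By Theorem 1(i), the term $\log n$ in (4) cannot be replaced by $o(\log n)$, even for designed masks.
- By [11, Theorems 2.1 and 2.2], no complex matrix of operator norm one, on a space of dimension at least two, satisfies (5) with a constant larger than $1-\pi/4$.

**Remark.** For polynomials $f$ of a fixed degree, $\max_{0\le k<\ell}|f(k)|^2$ is at most a constant times $\ell^{-1}\sum_{0\le k<\ell}|f(k)|^2$. Hence tensor product spline spaces of fixed degree with knot spacing $\ell$ have $\mu=O(1/L)$. Theorem 2 therefore also covers the linear and cubic spline spaces underlying the framelets of [1].

### *3.3. The framelet based model*

Let $d=2$ and

$$
\mathcal X=\{x\in\mathbb C^\Omega:\ \|x\|_\infty\le1,\ \|W_Hx\|_1\le N\}.
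$$

This is the scaling of a bounded cartoon image whose edges have length comparable to the side of the image. For a noise level $\sigma\in[0,1]$, define the worst-case error of a reconstruction map $\mathcal D$ by

$$
\mathcal E(\mathcal D)=\sup\Big\{N^{-1}\operatorname{dist}(x,\mathcal D(y)):\ x\in\mathcal X,\ \big\|y-|Ax|\big\|\le\sigma N\Big\}.
$$

Consider the constrained framelet model in analysis form,

$$
\min_x\ \|W_Hx\|_1\qquad\text{s.t.}\qquad\|x\|_\infty\le1,\quad\big\|y-|Ax|\big\|\le\sigma N. \tag{6}
$$

**Theorem 3.** *Let $N$ be a sufficiently large power of two, let $1\le m\le\frac18\log_2n$ and $\sigma\in[0,1]$, and put*

$$
\varepsilon=\Big(\frac{\log n}{mn}\Big)^{1/4}+\sigma .
$$

*(i) For all bipolar masks and all maps $\mathcal D$, we have $\mathcal E(\mathcal D)\ge\varepsilon/C$.*

*(ii) For random masks, with probability at least $1-1/n$, every map $\mathcal D$ that returns a global minimizer of (6) has $\mathcal E(\mathcal D)\le C\varepsilon$.*

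The proof is given in subsection 6.3.

## 4. Mask design and implementation details

### *4.1. Measurement set-up*

Assume $\ell\ge2s$. A *line* of $B$ is obtained by fixing all coordinates except the last, so for $d=1$ there is one line. Let $\mathcal C$ be the set of patterns with the following three properties.

(a) The last $s$ entries of every line are $+1$.

(b) The first $s$ entries of the line through the origin are $+1,-1,\dots,-1$.

(c) Call the entries not prescribed by (a) or (b) *free*. No line has $s$ consecutive free entries equal to $+1$.

Uniformly chosen free entries violate (c) with probability at most $L2^{-s}\le1/2$. Therefore

$$
|\mathcal C|\ge2^{L-s(\ell^{d-1}+1)-1}.
$$

Under the hypothesis of Theorem 1(ii), $K\le|\mathcal C|^m$. We define the masks by giving the cells distinct tuples $(P_{1,a},\dots,P_{m,a})\in\mathcal C^m$, for instance the first $K$ tuples in lexicographic order.

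**Lemma 1.** *If $P,P',S,S'\in\mathcal C$, and $[P\tilde S]$ and $[P'\tilde S']$ are proportional, then $P=P'$ and $S=S'$.*

The proof is given in subsection 6.1. For these masks, it follows that any two of the $K^2$ vectors $G_{a,b}$ are linearly independent.

### *4.2. An exact decoder*

Let $a$ and $b$ be the first and last cells on which a nonzero $x\in V_\ell$ does not vanish. Put $u_k=c_{a+k}/c_a$ and $v_k=\bar c_{b-k}/\bar c_b$. By subsection 2.2, the first nonzero block of the data is $\Phi^{(a-b)}=c_a\bar c_bG_{a,b}$. For $k>0$,

$$
\Phi^{(a-b+k)}=c_a\bar c_b\big(u_kG_{a+k,b}+v_kG_{a,b-k}+\text{known multiples of }u_iv_j\text{ with }0\le i,j<k\big). \tag{7}
$$

Terms that refer to cells outside $\Lambda$ are omitted. This gives the following procedure for the masks of subsection 4.1.

**Algorithm 1:** Recovery from noiseless data

1. Compute (3) from the data. If it vanishes, return $0$.
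2. Identify $a$, $b$ and $c_a\bar c_b$ from the first nonzero block. Set $u_0=v_0=1$.
3. Run in increasing order through the $k$ with $0<k\le b-a$ such that $a+k\in\Lambda$ or $b-k\in\Lambda$. For each, solve (7) for its one or two unknowns.
4. Compute $|c_a|^2=c_a\bar c_b/\bar u_{b-a}$. Return the coefficients $|c_a|u_k$ on the cells $a+k$ between $a$ and $b$, and zero elsewhere.

By Lemma 1, steps 2 and 3 have unique solutions. The number of arithmetic operations is polynomial in $m$ and $n$. We make no claim of numerical stability for this algorithm.

## 5. Conclusions

A Haar prior lets a single bipolar mask determine every signal down to cells of about $\log_2n$ pixels, and no further. A random mask needs twice that volume for uniqueness, and a constant multiple of it for nearly optimal conditioning.

These are worst-case limits, so particular images may be recoverable at finer scales. We have not determined the sharp constant for stability. We have also not shown that an iterative method, such as that of [1], reaches a global minimizer.

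## 6. Proofs

### *6.1. Proofs of Lemma 1 and Theorem 1*

PROOF OF LEMMA 1. Write $Q=\tilde S$ and $Q'=\tilde S'$. All four of $P,P',Q,Q'$ have constant term $1$, so $PQ=P'Q'$ in $\mathcal R$. If $P=P'$, invertibility gives $Q=Q'$.

Suppose that $P\ne P'$. Then $U=(P-P')/2$ and $W=(Q'-Q)/2$ have coefficients in $\{0,\pm1\}$, and

$$
UQ=P'W\quad\text{in }\mathcal R .
$$

Multiplication by an element with constant term $1$ preserves the first exponent with a nonzero coefficient. So $U$ and $W$ have the same first exponent $k$. By (a), $k_d<\ell-s$.

Let $u_j$ and $w_j$, for $0\le j<s$, be the coefficients of $U$ and $W$ at $k+je_d$. Since $U$ and $W$ vanish before $k$, only the first $s$ entries of the first lines of $Q$ and $P'$ enter the products at these exponents. By (a) and (b), these entries are the initial coefficients of $1/(1-z)$ and $(1-2z)/(1-z)$, respectively. Hence

$$
\sum_{j<s}u_jz^j\equiv(1-2z)\sum_{j<s}w_jz^j\pmod{z^s}.
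$$

It follows that $|w_j-2w_{j-1}|\le1$ for $1\le j<s$. Since $w_0=\pm1$, induction gives $w_j=w_0$ for all $j<s$.

So $Q$ and $Q'$ are constant and opposite on $s$ consecutive entries of a line. The corresponding entries of $S$ and $S'$ are free, because the two patterns differ there. One of $S,S'$ then violates (c), a contradiction. ∎

We next reduce injectivity to conditions that involve at most four cells at a time.

**Lemma 2.** *The masks are injective on $V_\ell$ if both of the following hold.*

*(C1) For $a\ne a'$, we have $(P_{r,a}\tilde P_{r,a})_r\ne(P_{r,a'}\tilde P_{r,a'})_r$.*

*(C2) For $a-b=a'-b'\ne0$ and $a\ne a'$, we have $G_{a,b}\ne\pm G_{a',b'}$.*

PROOF. The polynomials in (C1) have central coefficient $L$, and those in (C2) have constant term $\pm1$. So each condition says that the two tuples are linearly independent.

Let $c$ and $c'$ give the same data, and suppose that $D=cc^*-c'c'^*\ne0$. Let $h$ be the least difference $a-b$ with $D_{a,b}\ne0$. Since $D$ is Hermitian, $h\le0$.

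At most two entries $D_{a,a-h}$ are nonzero. Indeed, suppose that $a_1<a_2<a_3$ gave three. For $i<j$ we have $a_i-(a_j-h)<h$, so $D_{a_i,a_j-h}=0$. The submatrix $(D_{a_i,a_j-h})_{i,j\le3}$ would then be triangular with nonzero diagonal, whereas $\operatorname{rank}D\le2$.

If $h<0$, comparing the blocks $\Phi^{(h)}$ gives $\sum_aD_{a,a-h}G_{a,a-h}=0$. If $h=0$, then $D$ is diagonal, and (3) gives $\sum_aD_{a,a}P_{r,a}\tilde P_{r,a}=0$ for every $r$. In either case the relation has one or two nonzero terms, which contradicts the independence above. ∎

The next lemma is the argument of [15], adapted to patterns.

**Lemma 3.** *For any pattern $P$, at most $2L^{5/4}$ patterns $P'$ satisfy $P'\tilde P'=P\tilde P$.*

PROOF. If $d=2$, substitute $(z_1,z_2)=(z,z^\ell)$. This is injective on patterns and commutes with reflection. We may therefore assume that $P$ is univariate of degree $L-1$.

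Factor $\pm P$ into monic irreducibles, and let $\nu$ be the number of nonreciprocal factors, counted with multiplicity. By subsection 2.3, $1.3247^\nu\le\sqrt L$, so $2^\nu\le L^{5/4}$. By unique factorization, $P'$ is obtained from $P$ by reflecting some of its nonreciprocal factors and choosing a sign. This leaves at most $2^{\nu+1}$ possibilities. ∎

Condition (C2) involves about $K^3$ quadruples of cells. To reach the threshold $K\approx2^{L/2}$ with one mask, we therefore need the exponent $3/2$ in the following estimate.

**Lemma 4.** *For independent uniform patterns $P,Q,P',Q'$,*

$$
\mathbb P\big([PQ]=\pm[P'Q']\big)\le8L\,2^{-3L/2}.
$$

PROOF. Divide each pattern by its constant term. The other coefficients remain independent uniform signs, and the event becomes $PQ=P'Q'$ in $\mathcal R$. In this proof, exponents are ordered by total degree, with ties broken lexicographically. This order is compatible with addition.

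*Step 1: the first disagreement.* The four patterns coincide with probability $8^{1-L}$. Otherwise, let $t>0$ be the first exponent at which their four coefficients are not all equal. Fix $t$, and put $g=\#\{k\in B:k<t\}$.

Agreement before $t$ has probability $8^{1-g}$. The equation at exponent $t$ reads $P_t+Q_t=P'_t+Q'_t$. As the four signs are not all equal, this forces $P_t=-Q_t$ and $P'_t=-Q'_t$, which has probability $1/4$.

Condition on all coefficients up to $t$. After interchanging the factors of either product if necessary, we may assume $P_t=P'_t=-1$ and $Q_t=Q'_t=1$.

Let $U$ be the common part of the four patterns with exponents below $t$. Write $P=U+p$, $Q=U+q$, $P'=U+p'$ and $Q'=U+q'$. The equation becomes

$$
\tfrac12(p+q-p'-q')=T,\qquad\text{where }T=-\tfrac12U^{-1}(pq-p'q').
$$

The coefficients of $T$ are integers, since $p,q,p',q'$ are congruent modulo $2$.

For $k>t$, put $\alpha_k=(P_k-P'_k)/2$ and $\beta_k=(Q_k-Q'_k)/2$. These variables are independent and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The equation at $k$ is the event

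$$
E_k=\{\alpha_k+\beta_k=T_k\}.
$$

All exponents in $p,q,p',q'$ are at least $t$. So $T_k$ depends only on coefficients with exponents below $k$. For the same reason, if $k>t$ and $k+t\in B$, then

$$
T_{k+t}=Y_k-\alpha_k+\beta_k, \tag{8}
$$

where the integer $Y_k$ also depends only on coefficients with exponents below $k$.

*Step 2: a weight function.* Put $\psi(\tau)=\max(3-|\tau|,0)/8$. For all integers $\tau$ and $Y$,

$$
\mathbb P(\alpha_k+\beta_k=\tau)\le\psi(\tau),\qquad
\mathbb E\big[\mathbf 1_{\{\alpha_k+\beta_k=\tau\}}\,\psi(Y-\alpha_k+\beta_k)\big]\le\tfrac7{24}\psi(\tau). \tag{9}
$$

Both left sides vanish for $|\tau|\ge3$. The remaining cases are as follows.

| $\tau$ | probability | expectation | its maximum over $Y$ | $\frac7{24}\psi(\tau)$ |
|---|---|---|---|---|
| $0$ | $3/8$ | $\frac14\psi(Y)+\frac1{16}(\psi(Y-2)+\psi(Y+2))$ | $7/64$ | $7/64$ |
| $\pm1$ | $1/4$ | $\frac18(\psi(Y-1)+\psi(Y+1))$ | $1/16$ | $7/96$ |
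| $\pm2$ | $1/16$ | $\frac1{16}\psi(Y)$ | $3/128$ | $7/192$ |

We bound $\mathbb E\prod_{k>t}\mathbf 1_{E_k}$ by integrating out the exponents in decreasing order. When $k$ is reached, the only remaining factors that depend on the coefficients at $k$ are $\mathbf 1_{E_k}$ and, if $k+t\in B$, a factor $\psi(T_{k+t})$ kept from the step at $k+t$.

By (8) and (9), integrating at $k$ gives at most $\psi(T_k)$, multiplied by $7/24$ if $k+t\in B$. If $k=j+t$ for some $j\in B$ with $j>t$, we keep the factor $\psi(T_k)$. By (8), it depends only on coefficients with exponents up to $j$. Otherwise we bound it by $3/8$.

Let $f=\#\{k\in B:k>t,\ k+t\in B\}$. The procedure gives

$$
\mathbb E\prod_{k>t}\mathbf 1_{E_k}\le(7/24)^f(3/8)^{L-g-1-f}.
$$

*Step 3: summing over $t$.* Since $1/4\le7/24$, the probability for the given $t$ is at most $8\prod_{k\in B}\varphi(k)$, where

$$
\varphi(k)=\begin{cases}1/8,&k<t,\\7/24,&k\ge t\text{ and }k+t\in B,\\3/8,&\text{otherwise.}\end{cases}
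$$

If $\|t\|_1\le\ell/2$, then at least $L/2$ exponents $k\in B$ satisfy $k+t\in B$. The product is then at most $(7/64)^{L/2}\le8^{-L/2}$.

If $\|t\|_1>\ell/2$, then every $k\in B$ with $\|k\|_1\le\ell/2$ precedes $t$. As $d\le2$, there are at least $L/8$ such exponents. The product is then at most $(\frac38\cdot3^{-1/8})^L\le(0.33)^L\le8^{-L/2}$.

Adding the $L-1$ choices of $t$ and the case of four equal patterns proves the lemma. ∎

PROOF OF THEOREM 1. (i) If $P_{r,a}=\pm P_{r,a'}$ for every $r$, then the indicators of the cells $a$ and $a'$ have the same data. Up to these signs there are only $2^{m(L-1)}$ tuples of patterns. So two such cells exist when $K>2^{m(L-1)}$.

(ii) Distinct cells carry distinct tuples from $\mathcal C^m$. Lemma 1 therefore gives (C1) and (C2), and Lemma 2 applies.

(iii) By the argument for (i), injectivity requires the $K$ cells to fall into distinct classes. Hence

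$$
p_{\rm inj}\le\prod_{i=0}^{K-1}\max\big(1-i2^{-m(L-1)},0\big)\le\exp\big(-K(K-1)2^{-m(L-1)-1}\big).
$$

For the lower bound we estimate the probability that (C1) or (C2) fails. The masks are independent, and there are three cases.

- Condition (C1) involves at most $K^2/2$ pairs of cells. By Lemma 3, each fails with probability at most $(2L^{5/4}2^{-L})^m$.
- In (C2), suppose that the four cells are not distinct. After exchanging the two pairs if necessary, they are $(a,b)$ and $(b,2b-a)$, which involve three distinct cells. There are at most $K^2$ such choices. In a failure, the patterns on $b$ and $2b-a$ determine each $P_{r,a}$ up to sign, by invertibility in $\mathcal R$. So each choice fails with probability at most $(2\cdot2^{-L})^m$.
- In (C2) with four distinct cells, there are at most $K^3$ choices. By Lemma 4, each fails with probability at most $(8L\,2^{-3L/2})^m$.

Put $\Theta=K^2(4L^{5/4}2^{-L})^m$. The first two cases together contribute at most $\Theta$, and the third contributes at most $\Theta^{3/2}$. If $\Theta\le1$, the total is at most $2\Theta$. If $\Theta>1$, the claimed bound is trivial. ∎

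### *6.2. Proof of Theorem 2*

We regard an orthonormal pair in $V$ as a map $w:\Omega\to\mathbb C^2$. Then $\sum_jw_jw_j^*$ is the identity, $\|w\|_2^2=2$ and $|w_j|\le\sqrt{2\mu}$, where $|\cdot|$ is the Euclidean norm on $\mathbb C^2$. Put $\rho_i=2^{-i}\sqrt{2\mu}$.

We first show that $w$ can be described in stages, with its large entries described first and cheaply.

**Lemma 5.** *Let $0<\delta\le1/3$, and fix $i_*\ge1$ with $4n\rho_{i_*}^2\le\delta^2$. To each orthonormal pair $w$ in $V$ one can assign words $M_1,\dots,M_{i_*}$ over an alphabet of size $8n$, disjoint sets $\Omega_1,\dots,\Omega_{i_*}\subset\Omega$, and a map $\hat w:\Omega\to\mathbb C^2$ supported on their union, such that:*

*(i) the words $M_1,\dots,M_i$ determine $\Omega_i$ and the restriction of $\hat w$ to $\Omega_i$;*

*(ii) $|\hat w_j|\le3\rho_i$ on $\Omega_i$, and $\|w-\hat w\|_2\le3\delta$;*

*(iii) the lengths $s_i$ of the words satisfy $\sum_is_i\rho_i^2\le8\mu/\delta^2$.*

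PROOF. We maintain an approximation $v:\Omega\to\mathbb C^2$ with both components in $V$, starting from $v=0$. At stage $i$, put $\theta_i=\delta\rho_i/2$.

As long as some $j$ has $|w_j-v_j|>\delta\rho_i$, one of the eight signed real coordinate vectors $\xi$ of $\mathbb C^2=\mathbb R^4$ satisfies $\operatorname{Re}\langle w_j-v_j,\xi\rangle>\theta_i$. Append $(j,\xi)$ to $M_i$, and replace $v$ by

$$
v+\frac{\theta_i}{\mu}\,(\Pi e_j)\otimes\xi .
$$

The components of $w-v$ lie in $V$, and $\|\Pi e_j\|_2^2\le\mu$. So this step decreases $\|w-v\|_2^2$ by at least $2\theta_i^2/\mu-\theta_i^2/\mu=\theta_i^2/\mu$. Hence every stage terminates, and $\sum_is_i\theta_i^2\le2\mu$. This is (iii).

At the end of stage $i$, let $\Omega_i$ consist of the pixels not yet selected for which $|v_j|>\rho_i$, and set $\hat w_j=v_j$ on $\Omega_i$. Then (i) holds.

For $j\in\Omega_i$ we have $|w_j|\le(1+\delta)\rho_{i-1}$. For $i>1$ this is because $j$ was not selected at stage $i-1$, and for $i=1$ it follows from $|w_j|\le\rho_0$. So $|\hat w_j|\le(2+3\delta)\rho_i\le3\rho_i$.

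On selected pixels, $|w_j-\hat w_j|\le\delta|\hat w_j|$, which implies $|w_j-\hat w_j|\le2\delta|w_j|$. On the remaining pixels, $|w_j|\le2\rho_{i_*}$. Thus $\|w-\hat w\|_2^2\le8\delta^2+\delta^2$, and (ii) follows. ∎

Let $\gamma$ be the standard circular Gaussian measure on $\mathbb C^2$. In the next lemma, the pair $w$ may be chosen adversarially after the masks are known.

**Lemma 6.** *Consider a sequence of instances $(\Omega,m,V)$, each with an event $E$ of probability $p>0$ for random masks. Suppose that*

$$
\mu\to0\qquad\text{and}\qquad\kappa:=\frac{\mu\log(n/p)}{m}\to0 .
$$

*Draw the masks uniformly from $E$, and let $w$ be any orthonormal pair in $V$ that is a function of the masks. Then the empirical distribution of $(Aw)(r,\omega)\in\mathbb C^2$ over $(r,\omega)$ tends weakly to $\gamma$, in probability.*

PROOF. *Step 1: the signs have small bias.* Apply Lemma 5 with $\delta=\kappa^{1/4}$. Reveal $M_1$. Then reveal, one at a time in a fixed order, the signs $I_r(j)$ with $j\in\Omega_1$ and $1\le r\le m$. Continue with $M_2$, the signs on $\Omega_2$, and so on.

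Let $\beta_{r,j}$ be the conditional mean of $I_r(j)$ given everything revealed before it, and set $\beta_{r,j}=0$ if $I_r(j)$ is never revealed. Note that $\hat w_j$ is known before $I_r(j)$ is revealed.

Let $H$ denote Shannon entropy, and put $H_i=\sum_{i'\le i}H(M_{i'})$. We claim that

$$
\mathbb E\sum_{r}\ \sum_{j\in\Omega_1\cup\dots\cup\Omega_i}\beta_{r,j}^2\le2\big(H_i+\log(1/p)\big). \tag{10}
$$

To see this, stop after stage $i$ and reveal all remaining signs in a fixed order. The resulting transcript determines the masks, so its entropy is at least $mn\log2-\log(1/p)$.

Now expand this entropy by the chain rule. The words contribute at most $H_i$. Exactly $mn$ signs are revealed, and a sign with conditional mean $\beta$ has conditional entropy at most $\log2-\beta^2/2$. Comparing the two bounds proves (10).

Appending a stop symbol to the words makes them prefix-free. Hence $H(M_i)\le(\mathbb Es_i+1)\log(8n+1)$. Since $\sum_{i\ge i'}\rho_i^2\le\frac43\rho_{i'}^2$, Lemma 5(iii) gives

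$$
\sum_i\rho_i^2H_i\le\frac43\log(8n+1)\sum_i\rho_i^2(\mathbb Es_i+1)\le\frac{C\mu\log n}{\delta^2}.
$$

Combining this with (10) and Lemma 5(ii), we obtain

$$
\frac1m\,\mathbb E\sum_{r,j}\beta_{r,j}^2|\hat w_j|^2\le\frac{18}m\sum_i\rho_i^2\big(H_i+\log(1/p)\big)\le\frac{C\kappa}{\delta^2}\to0. \tag{11}
$$

*Step 2: a martingale approximation.* Define

$$
Z(r,\omega)=\sum_j\big(I_r(j)-\beta_{r,j}\big)\hat w_je^{-\mathrm ij\cdot\omega}.
$$

By Parseval's identity, Lemma 5(ii) and (11), we have $\mathbb E\|Aw-Z\|^2\to0$.

Choose $r,\omega,\omega'$ uniformly, independently of each other and of the masks, and reveal them at the start. Then $(Z(r,\omega),Z(r,\omega'))$ is the terminal value of a martingale for the order of Step 1. Its increments are bounded by $C\sqrt\mu$.

For each of the two components, the sum of the conditional covariances is

$$
\sum_j(1-\beta_{r,j}^2)\,\hat w_j\hat w_j^* .
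$$

This tends in probability to the identity, by Lemma 5(ii) and (11). Up to conjugation and transposition, the other sums of conditional second moments are

$$
\sum_j(1-\beta_{r,j}^2)\,\hat w_j\hat w_j^*e^{-\mathrm ij\cdot(\omega-\omega')}\qquad\text{and}\qquad\sum_j(1-\beta_{r,j}^2)\,\hat w_j\hat w_j^Te^{-\mathrm ij\cdot\theta},
$$

with $\theta\in\{2\omega,2\omega',\omega+\omega'\}$.

In each of these sums, the exponentials indexed by $j\in\Omega$ are orthonormal functions of $(\omega,\omega')$, and the coefficients do not depend on $(\omega,\omega')$. So each sum has mean squared Frobenius norm at most $\mathbb E\sum_j|\hat w_j|^4\le C\mu\to0$.

The martingale central limit theorem now shows that $(Z(r,\omega),Z(r,\omega'))$ tends in distribution to $\gamma\otimes\gamma$. The same then holds for $(Aw(r,\omega),Aw(r,\omega'))$.

*Step 3: the empirical distribution.* Let $f$ be real, bounded and continuous, with $\int f\,d\gamma=0$. By Jensen's inequality over $r$, the mean square of the empirical average of $f(Aw)$ is at most

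$$
\mathbb E\big[f(Aw(r,\omega))\,f(Aw(r,\omega'))\big].
$$

By Step 2 this tends to zero. Applying this to a countable convergence determining family of functions proves the lemma. ∎

PROOF OF THEOREM 2. For $\lambda\in[0,1]$ and $u,v\in\mathbb C$, define

$$
h_\lambda(u,v)=\frac{2\operatorname{Re}(u\bar v)}{|u+\lambda v|+|u-\lambda v|},
$$

with value $0$ when the denominator vanishes. For $\lambda>0$ this equals $(|u+\lambda v|-|u-\lambda v|)/(2\lambda)$. It satisfies $|h_\lambda(u,v)|\le|v|$, and it is jointly continuous in $(\lambda,u,v)$ wherever $u\ne0$.

We first recall the Gaussian bound. For unit vectors $\xi,\zeta\in\mathbb C^2$ with real inner product,

$$
\int h_\lambda(g^T\xi,g^T\zeta)^2\,d\gamma(g)\ge1-\frac\pi4 . \tag{12}
$$

Let $g_1,g_2$ be standard jointly circular Gaussian variables with correlation $\varrho\ge0$. Mehler's formula gives $\mathbb E|g_1||g_2|=\sum_ka_k\varrho^k$, with $a_k\ge0$, $a_0=\pi/4$ and $\sum_ka_k=1$. Hence $\mathbb E|g_1||g_2|\le\frac\pi4+(1-\frac\pi4)\varrho$.

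The vectors $\xi\pm\lambda\zeta$ have inner product $1-\lambda^2$. Their squared norms sum to $2+2\lambda^2$, so the product of their norms is at most $1+\lambda^2$. Therefore

$$
\begin{aligned}
\int\big(|g^T(\xi+\lambda\zeta)|-|g^T(\xi-\lambda\zeta)|\big)^2d\gamma
&\ge2+2\lambda^2-\tfrac\pi2(1+\lambda^2)-2\big(1-\tfrac\pi4\big)(1-\lambda^2)\\
&=4\lambda^2\big(1-\tfrac\pi4\big).
\end{aligned}
$$

This proves (12) for $\lambda>0$. The case $\lambda=0$ follows by dominated convergence.

Now suppose that the theorem fails for some $\eta$. Letting the proposed constant $c_\eta$ tend to zero, we obtain a sequence of instances in which the event $E$ that (5) fails satisfies the hypotheses of Lemma 6.

For each outcome in $E$, choose a pair $x,x'$ violating (5). After changing the phase of $x'$ and rescaling both vectors, we may assume $\langle x,x'\rangle\ge0$ and $\|x+x'\|_2=2$. Then

$$
x=u+\lambda v,\qquad x'=u-\lambda v,\qquad\operatorname{dist}(x,x')=2\lambda,
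$$

where $0<\lambda\le1$ and $u,v\in V$ are unit vectors with real inner product.

Choose an orthonormal pair $w$ in $V$ whose span contains $u$ and $v$, and let $\xi,\zeta$ be their coordinates in this pair. If $\nu$ is the empirical distribution of $Aw$, the violation of (5) reads

$$
\int h_\lambda(g^T\xi,g^T\zeta)^2\,d\nu(g)<1-\frac\pi4-\eta . \tag{13}
$$

By Lemma 6, we can select one outcome in each $E$ so that $\nu\to\gamma$ weakly. Pass to a subsequence along which $(\lambda,\xi,\zeta)$ converges. For the limiting $\xi$, we have $g^T\xi\ne0$ for $\gamma$-almost every $g$.

By Skorokhod's representation theorem, Fatou's lemma and (12), the lower limit of the left side of (13) is at least $1-\pi/4$. This contradiction completes the proof. ∎

### *6.3. Proof of Theorem 3*

PROOF. (i) Let $\ell$ be the largest power of two with $m\ell^2\le\frac18\log_2n$. Then $\ell^2>\log_2n/(32m)$, and the cells carry at most $2^{mL}\le N^{1/4}$ different tuples of patterns.

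By the Cauchy–Schwarz inequality, at least $K^2N^{-1/4}-K$ ordered pairs of distinct cells carry equal tuples. Their differences take fewer than $4K$ values. So there is a shift $\tau\ne0$ such that at least $(KN^{-1/4}-1)/4$ cells $a$ carry the same tuple as $a+\tau$. For large $N$ this number is at least $J/2$, where $J=N/\ell=\sqrt K$.

The graph joining $a$ to $a+\tau$ is a union of paths. We can therefore choose a set $S$ of $J/4$ of these cells with $S\cap(S+\tau)=\emptyset$. Let $x$ and $x'$ be the indicators of the unions of the cells in $S$ and in $S+\tau$.

Both images have total variation at most $4\ell\cdot J/4=N$, so they lie in $\mathcal X$ by (2). For every mask, the two masked images are translates of each other, so $|Ax|=|Ax'|$. Finally, $\operatorname{dist}(x,x')^2=N\ell/2$. The triangle inequality gives

$$
\mathcal E(\mathcal D)\ge\sqrt{\frac{\ell}{8N}}\ge\frac1C\Big(\frac{\log n}{mn}\Big)^{1/4}.
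$$

The constant images $0$ and $\sigma$ are both compatible with $y=0$, so also $\mathcal E(\mathcal D)\ge\sigma/2$. This proves (i).

(ii) Take $\eta=1/10$, so that $1-\pi/4-\eta>1/9$. Let $\ell$ be the smallest power of two with $\ell^2\ge c_\eta^{-1}(1+(\log n)/m)$. Then $\ell^2\le C(\log n)/m$, and $\ell<N$ for large $N$. By Theorem 2, inequality (5) holds on $V_\ell$ with probability at least $1-1/n$. Assume that it holds, and let $\Pi$ be the projector onto $V_\ell$.

Join each ordered pair of pixels in a cell by a horizontal path followed by a vertical path. Each edge is used at most $\ell^3$ times. Dividing by the $\ell^2$ pixels in the cell average gives $\|x-\Pi x\|_1\le\ell\,TV(x)$. For $x\in\mathcal X$, it follows from (2) that

$$
\|x-\Pi x\|_2^2\le2\|x-\Pi x\|_1\le16\ell N=:\Delta^2 .
$$

Let $x\in\mathcal X$ be compatible with $y$, and let $\hat x$ be a global minimizer of (6). Since $x$ is feasible, $\hat x\in\mathcal X$. Also $\||Ax|-|A\hat x|\|\le2\sigma N$. Therefore

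$$
\operatorname{dist}(x,\hat x)\le2\Delta+3\big\||A\Pi x|-|A\Pi\hat x|\big\|\le8\Delta+6\sigma N .
$$

Since $\Delta/N=4(\ell^2/n)^{1/4}$, this proves (ii). ∎
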